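\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Asymptotic Normality of the Survey-Weighted Minimum Hellinger Distance\\
Estimator of Polychoric Correlation by a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Kepplinger and Vidyashankar showed that the minimum Hellinger distance estimator of the polychoric model, computed from survey-weighted cell frequencies, is asymptotically normal with a design-dependent sandwich covariance. We prove this theorem, with or without correct specification, by comparing the criterion at the estimator with its value at one explicit point. The proof does not use the estimating equation, a preliminary rate of convergence, the inverse of a random matrix, or the implicit function theorem. The same comparison gives the influence function. It also covers the negative exponential disparity, inexact minimization, and Ridge and Lasso penalties that vanish fast enough. The technique is classical, and our contribution is to remove steps from it.
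\end{abstract}

\noindent\textit{Keywords}: Hellinger distance, polychoric correlation, survey weights, asymptotic normality, sandwich covariance, influence function.

\section{Introduction}

Surveys often record a continuous trait only through a few ordered categories. The polychoric model treats two such responses as a discretized Gaussian pair and estimates the correlation of that pair \citep{Olsson1979}. A small share of faulty answers can distort the maximum likelihood fit, which makes minimum divergence estimators an attractive alternative \citep{Beran1977,Lindsay1994}.

\citet{Wei2026} recently applied minimum Hellinger distance estimation to the survey-weighted contingency table, following the work of \citet{KV2025} on continuous data. Their main theoretical result, Theorem~2, transfers a central limit theorem for the weighted table to the estimator. Their proof establishes consistency and then expands the estimating equation with a remainder of order $o_P(n^{-1/2})$. That order presupposes a root-$n$ bound on the estimation error, which is left implicit. A separate implicit differentiation gives the influence function.

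Earlier proofs of such results follow two main routes once consistency is known. The first works with the estimating equation. It solves that equation by inverting a perturbed Hessian \citep{Beran1977,Welz2026}, by the implicit function theorem \citep{Cox1984}, or by a fixed-point theorem \citep{Kuchibhotla2018}. The second works with values of the criterion. It proves a root-$n$ rate and then compares the estimator with the minimizer of a quadratic approximation; see \citet{Chernoff1954}, \citet{Pollard1985} and \citet[Theorem~5.23]{vdV1998}. The second route is the closest precedent for this paper, and we take the comparison point from it. We also follow \citet{Birch1964} in treating the estimator as a deterministic function of the table.

Our contributions are twofold. First, we reduce the main theorem to one inequality. Expanding the criterion jointly in the parameter and the table leaves a remainder that can be absorbed directly. The rate step of the second route therefore disappears, and nothing from the first route is needed. The whole argument is Lemma~\ref{lem} followed by Slutsky's theorem. Second, we show that this inequality also yields the influence function and handles the Lasso variant, whose criterion need not be differentiable at its minimizer.

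\section{Methodology}

We first recall the model and the estimators of \citet{Wei2026}, and then give the theory.

\subsection{The polychoric model}

Let $(Z_1^*,Z_2^*)$ be Gaussian with means $\theta_1,\theta_2$, standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$. Write $\psi=(\theta_1,\theta_2,\sigma_1,\sigma_2,\rho)^\top\in\Psi\subset\mathbb R^5$. Fixed thresholds $-\infty=b_{\ell,0}<\dots<b_{\ell,K}=\infty$ define the cell probabilities
\[
\pi_{ij}(\psi)=P_\psi\bigl(b_{1,i-1}<Z_1^*\le b_{1,i},\ b_{2,j-1}<Z_2^*\le b_{2,j}\bigr).
\]
At an interior point of $\Psi$ the Gaussian law is nondegenerate, so all of these are positive.

A \emph{table} is a probability vector indexed by the $K^2$ cells. The responses $Y_k$ of a population of $N_\gamma$ units have the superpopulation table $g$, which need not belong to the model. A sample $S_\gamma$ of size $n_\gamma\to\infty$, with inverse inclusion probabilities $w_{\gamma k}$ as weights, gives the table
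\[
\hat p_{\gamma,ij}=\frac{\sum_{k\in S_\gamma}w_{\gamma k}\,\mathbf 1\{Y_k=(i,j)\}}{\sum_{k\in S_\gamma}w_{\gamma k}}.
\]

\subsection{Minimum divergence estimation}

Norms are Euclidean, and square roots of vectors are taken entrywise. The Hellinger criterion is
\[
H(\psi,p)=\tfrac12\bigl\|\sqrt{\pi(\psi)}-\sqrt p\,\bigr\|^2 ,
\]
as in the consistency proof and Appendix~B of \citet{Wei2026}. The minimum Hellinger distance estimator (MHDE) $\hat\psi_{\mathrm{HD}}$ is any measurable minimizer of $H(\cdot,\hat p_\gamma)$ over $\Psi$. It need not be unique, and its existence is addressed in Remark~\ref{rem:exist}.

\subsection{Penalized variants}

The penalized estimators minimize $H(\psi,\hat p_\gamma)+\lambda P(\psi)$. For Ridge, $P$ is the sum of the squares of $\theta_1,\theta_2,\log\sigma_1,\log\sigma_2$. For Lasso, it is the sum of their absolute values. We use only that $P$ is nonnegative and locally Lipschitz.

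\subsection{Asymptotic theory}

We work under the following conditions.

\begin{assumption}[Separation]\label{a:sep}
There is a point $\psi_g\in\Psi$ such that, for every $\epsilon>0$,
\[
\inf\{H(\psi,g):\psi\in\Psi,\ \|\psi-\psi_g\|\ge\epsilon\}>H(\psi_g,g).
\]
\end{assumption}

\begin{assumption}[Local regularity]\label{a:reg}
The point $\psi_g$ is interior to $\Psi$, the map $\pi$ is $C^2$ near $\psi_g$, all $g_{ij}$ are positive, and $A=\nabla_\psi^2H(\psi_g,g)$ is nonsingular.
\end{assumption}

\begin{assumption}[Design limit]\label{a:clt}
$\sqrt{n_\gamma}\,(\hat p_\gamma-g)\Rightarrow N(0,V_d)$.
\end{assumption}

All three are hypotheses of Theorem~2 of \citet{Wei2026}. That theorem is worded for a general target $\psi_g$, although it formally inherits correct specification from their Theorem~1. We do not assume correct specification, so both readings are covered.

Under Assumptions~\ref{a:sep} and~\ref{a:reg}, $H$ is $C^2$ near $(\psi_g,g)$, and $\psi_g$ is an interior minimizer of $H(\cdot,g)$. Hence $\nabla_\psi H(\psi_g,g)=0$ and $A$ is positive semidefinite. Being nonsingular, $A$ is positive definite, and we write $2a>0$ for its smallest eigenvalue. Define the $5\times K^2$ matrices
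\[
J_g=\nabla_p\nabla_\psi H(\psi_g,g),\qquad L=-A^{-1}J_g .
\]
The next lemma involves no randomness. Part~(a) is the continuity argument of \citet{Beran1977}; see also \citet[Theorem~3.6]{KV2025}.

\begin{lemma}[Comparison]\label{lem}
Let $p=g+d$ run through a sequence of tables with $d\to0$, and let $\hat\psi$ minimize $H(\cdot,p)$ over $\Psi$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:sep}, $\hat\psi\to\psi_g$.
\item[(b)] Under Assumptions~\ref{a:sep} and~\ref{a:reg}, $\hat\psi=\psi_g+Ld+o(\|d\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Square roots of tables are unit vectors, so $H(\psi,p)=1-\langle\sqrt{\pi(\psi)},\sqrt p\,\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|H(\psi,p)-H(\psi,g)|\le\|\sqrt p-\sqrt g\,\|\qquad\text{for all }\psi\in\Psi.
\end{equation}
Thus $H(\hat\psi,p)\le H(\psi_g,p)$ gives $H(\hat\psi,g)\le H(\psi_g,g)+2\|\sqrt p-\sqrt g\,\|$, and Assumption~\ref{a:sep} forces $\hat\psi\to\psi_g$.

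(b) In the second-order Taylor polynomial of $H(\psi_g+x,g+d)$ at $(x,d)=(0,0)$, the terms containing $x$ are $\frac12x^\top Ax+x^\top J_gd$. Since $J_g=-AL$, completing the square gives
\begin{equation}\label{eq:square}
H(\psi_g+x,g+d)=c(d)+\tfrac12(x-Ld)^\top A(x-Ld)+o(\|x\|^2+\|d\|^2),
\end{equation}
where $c(d)$ does not depend on $x$. The point $\psi^*=\psi_g+Ld$ eventually lies in $\Psi$, and $y=\hat\psi-\psi^*$ tends to $0$ by~(a). Evaluate \eqref{eq:square} at $x=Ld+y$ and at $x=Ld$, and subtract:
\begin{equation}\label{eq:key}
0\ \ge\ H(\hat\psi,p)-H(\psi^*,p)\ \ge\ a\|y\|^2-\tau\,(\|y\|^2+\|d\|^2),
\end{equation}
where $0\le\tau\to0$. Once $\tau<a$, this says $\|y\|^2\le\tau\|d\|^2/(a-\tau)$, so $y=o(\|d\|)$.
\end{proof}

The statistical results follow by substituting particular tables for $p$.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption~\ref{a:sep}, if $\hat p_\gamma\xrightarrow{P}g$, then $\hat\psi_{\mathrm{HD}}\xrightarrow{P}\psi_g$.
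\end{theorem}

\begin{proof}
Lemma~\ref{lem}(a) holds along every sequence. Hence, for each $\epsilon>0$, there is a $t>0$ such that $\|\hat p_\gamma-g\|\le t$ implies $\|\hat\psi_{\mathrm{HD}}-\psi_g\|\le\epsilon$.
\end{proof}

The condition $\hat p_\gamma\xrightarrow{P}g$ follows from Assumption~\ref{a:clt}. Appendix~\ref{app} discusses it when no design limit is assumed. We now come to the main theorem.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Under Assumptions~\ref{a:sep}--\ref{a:clt},
\[
\sqrt{n_\gamma}\,(\hat\psi_{\mathrm{HD}}-\psi_g)\Rightarrow N\bigl(0,A^{-1}B_dA^{-\top}\bigr),
\qquad B_d=J_gV_dJ_g^\top .
\]
If $g=\pi(\psi_0)$ for some $\psi_0\in\Psi$, then $\psi_g=\psi_0$.
\end{theorem}

\begin{proof}
Put $\hat d=\hat p_\gamma-g$. By Assumption~\ref{a:clt}, $\sqrt{n_\gamma}\,\hat d$ is bounded in probability and $\hat d\xrightarrow{P}0$. Lemma~\ref{lem}(b) holds along every sequence, so for each $\epsilon>0$ there is a $t>0$ such that
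\[
\|\hat\psi_{\mathrm{HD}}-\psi_g-L\hat d\,\|\le\epsilon\|\hat d\,\|\qquad\text{whenever }\|\hat d\,\|\le t.
\]
Therefore $\sqrt{n_\gamma}\,(\hat\psi_{\mathrm{HD}}-\psi_g)=L\sqrt{n_\gamma}\,\hat d+o_P(1)$. Slutsky's theorem gives the limit $N(0,LV_dL^\top)$, which is the stated law. Finally, if $g=\pi(\psi_0)$, then $H(\psi_0,g)=0$ is the minimum value, and Assumption~\ref{a:sep} gives $\psi_0=\psi_g$.
\end{proof}

The proof of the main theorem is now complete. The remaining results reuse the same comparison. Let $T(p)$ be any minimizer of $H(\cdot,p)$, and let $e_{ij}$ be the table concentrated on cell $(i,j)$.

\begin{theorem}[Influence function]\label{thm:if}
Under Assumptions~\ref{a:sep} and~\ref{a:reg}, the influence function of $T$ at $g$ exists and is finite at every cell. It equals
\[
\mathrm{IF}(i,j)=-A^{-1}J_g(e_{ij}-g)=\frac{A^{-1}\nabla\pi_{ij}(\psi_g)}{4\sqrt{g_{ij}\,\pi_{ij}(\psi_g)}} .
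\]
\end{theorem}

\begin{proof}
For the first equality, take $d=\varepsilon(e_{ij}-g)$ in Lemma~\ref{lem}(b), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. For the second, note that $\nabla_\psi H=-\frac12\sum_{i,j}\sqrt{p_{ij}/\pi_{ij}}\;\nabla\pi_{ij}$. Differentiating in $p$ shows that $J_ge_{ij}=-\nabla\pi_{ij}/(4\sqrt{g_{ij}\pi_{ij}})$ at $\psi_g$. Consequently $J_gg=\frac12\nabla_\psi H(\psi_g,g)=0$.
\end{proof}

The denominator displays the sensitivity to sparse cells that \citet{Wei2026} emphasize.

\begin{theorem}[Penalized and inexact minimizers]\label{thm:pen}
Let Assumptions~\ref{a:sep}--\ref{a:clt} hold, and let $P\ge0$ be Lipschitz near $\psi_g$. Suppose that $\tilde\psi_\gamma$ minimizes $H(\cdot,\hat p_\gamma)+\lambda_\gamma P$ to within $\eta_\gamma$, where $\lambda_\gamma,\eta_\gamma\ge0$ may depend on the data. If $n_\gamma(\lambda_\gamma^2+\eta_\gamma)\xrightarrow{P}0$, then the conclusion of Theorem~\ref{thm:main} holds for $\tilde\psi_\gamma$.
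\end{theorem}

\begin{proof}
Repeat the proof of Lemma~\ref{lem} along any sequence $(d,\lambda,\eta)\to0$. The bound in~(a) gains the term $\lambda P(\psi_g)+\eta\to0$, so $y=\tilde\psi-\psi^*\to0$. With $C$ the Lipschitz constant, the zero on the left of \eqref{eq:key} becomes
\[
\eta+C\lambda\|y\|\le\eta+\frac{C^2\lambda^2}{2a}+\frac a2\|y\|^2 .
\]
Hence $\|y\|^2\le o(\|d\|^2)+C'(\lambda^2+\eta)$, where $C'$ depends only on $a$ and $C$. Substitute the random quantities, multiply by $n_\gamma$, and conclude as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Existence]\label{rem:exist}
Under Assumptions~\ref{a:sep} and~\ref{a:reg}, a minimizer exists for every $p$ near $g$. Take a closed ball in $\Psi$, centered at $\psi_g$, on which $\pi$ is continuous. For $p$ near $g$, \eqref{eq:cs} and Assumption~\ref{a:sep} give $H(\psi,p)>H(\psi_g,p)$ outside the ball. On the ball the minimum is attained.
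\end{remark}

\begin{remark}[Negative exponential disparity]
Suppose that all laws in the model are nondegenerate, and replace $H$ by $\sum_{i,j}\pi_{ij}\,G(p_{ij}/\pi_{ij}-1)$ with $G(\delta)=e^{-\delta}-1+\delta$. Since $|G'|\le2$ on $[-1,\infty)$, inequality \eqref{eq:cs} holds with right-hand side $2\sum_{i,j}|p_{ij}-g_{ij}|$. This criterion is also $C^2$ near $(\psi_g,g)$. With the assumptions, $\psi_g$, $A$ and $J_g$ referring to the new criterion, all four theorems follow by the same proofs, except for the closed form at the end of Theorem~\ref{thm:if}.
\end{remark}

\begin{remark}[What the proof uses]\label{rem:uses}
Smoothness enters Lemma~\ref{lem} only through \eqref{eq:square}, an expansion at one fixed point. Under correct specification this expansion does not even require Taylor's theorem. Let $S$ be the derivative of $\sqrt\pi$ at $\psi_0$, and let $R=\operatorname{diag}(1/(2\sqrt{g_{ij}}))$. The definition of the derivative gives
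\[
\sqrt{\pi(\psi_0+x)}-\sqrt{g+d}=Sx-Rd+o(\|x\|+\|d\|).
\]
Taking half the squared norm yields \eqref{eq:square} with $A=S^\top S$ and $J_g=-S^\top R$. A full-rank derivative at the single point $\psi_0$ is therefore all the smoothness needed, as in the likelihood theory of \citet{Birch1964}. Under that condition alone, the estimating equation need not be defined at the estimator.
\end{remark}

\section{Conclusion}

The sandwich limit of the survey-weighted MHDE follows from the Cauchy--Schwarz inequality, one completed square and Slutsky's theorem. The sampling design enters only in the last step.

The saving is specific, since the known proofs were already short. Compared with the classical comparison proofs, ours omits the rate step and adds nothing in its place. An estimating-equation proof can be compressed to a similar length by the same routine absorption of the remainder, so against that route the gain lies in prerequisites and not in line count. We never differentiate the criterion at the estimator or solve an equation for it. This is why the argument works under the weaker condition of Remark~\ref{rem:uses} and extends directly to the Lasso and to inexact minimizers.

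\appendix
\section{Convergence of the Weighted Cell Frequencies}\label{app}

This appendix concerns only Theorem~\ref{thm:cons} and is not needed for Theorem~\ref{thm:main}. \citet{Wei2026} deduce $\hat p_\gamma\xrightarrow{P}g$ from three conditions: the population units are i.i.d., the design depends only on an auxiliary variable $X$, and $\max_kw_{\gamma k}\le c_0N_\gamma/n_\gamma$ with probability tending to one. We verify this deduction for the standard designs and then show that some restriction on joint inclusion is necessary.

\subsection{Nonpositively correlated inclusions}

Suppose also that, given the population, the inclusion indicators $I_k$ have nonpositive pairwise covariances. This holds for simple random sampling without replacement. It also holds for Poisson sampling, where we let $n_\gamma$ denote the target size.

For a function $f$ on the cells with values in $[0,1]$, the average $N_\gamma^{-1}\sum_kI_kw_{\gamma k}f(Y_k)$ has conditional mean $N_\gamma^{-1}\sum_kf(Y_k)$. When the weight bound holds, its conditional variance is at most $N_\gamma^{-2}\sum_kw_{\gamma k}\le c_0/n_\gamma$. By Chebyshev's inequality and the law of large numbers, the average converges in probability to $\sum_{i,j}g_{ij}f(i,j)$. Taking $f$ to be a cell indicator, and then $f=1$, gives $\hat p_\gamma\xrightarrow{P}g$.

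\subsection{A design for which consistency fails}

Let $K=3$, with thresholds $\pm b$ for both variables, where $b=\Phi^{-1}(2/3)$. Take
\[
\psi_0=(0,0,1,1,0)^\top,\qquad g=\pi(\psi_0),\qquad
\Psi=[-1,1]^2\times[\tfrac12,2]^2\times[-\tfrac12,\tfrac12].
\]
The margins of $g$ determine $\theta_\ell=0$ and $\sigma_\ell=1$. At these values, $\partial\pi_{11}/\partial\rho$ is the bivariate normal density at $(-b,-b)$ \citep{Plackett1954}. This is positive, so $g$ also determines $\rho$. Continuity and compactness then give Assumption~\ref{a:sep}.

Put $X=Z_1^*$ and $N_\gamma=3n_\gamma$. Sort the population by $X$, split it into three consecutive blocks of equal size, and sample one block uniformly at random. Every weight equals $3=N_\gamma/n_\gamma$, so the three conditions above hold.

The middle block is chosen with probability $1/3$, and it differs from $\{k:|X_k|\le b\}$ in $o_P(N_\gamma)$ units. Given this choice, $\hat p_\gamma$ converges in probability to the table $h$ that is uniform on the second row. For $\psi_1=(0,0,\frac12,1,0)^\top$,
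\[
H(\psi_1,h)=1-\sqrt{2\Phi(2b)-1}<1-\sqrt{1/3}=H(\psi_0,h).
\]
By continuity, a fixed neighborhood of $\psi_0$ contains no minimizer of $H(\cdot,p)$ when $p$ is near $h$. The MHDE is therefore inconsistent under this design. The example violates Assumption~\ref{a:clt}, so it does not affect the main theorem.

\end{document}
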